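# Identification and Nearly Parametric Rates for Analytic Risk Models in Finely Stratified Case-Control Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known incidence probabilities free the analysis of case-control data from the logistic model (van der Laan, 2008). We ask how far this freedom extends under fine matching, where there are $n$ strata, each contributes boundedly many cases and controls, and each has its own unknown parameters and exposure distribution. We treat real-analytic risk models with continuous exposures and continuously distributed stratum parameters.

We first prove that a value of the common parameter is locally identified, for some size of the matched sets, if and only if it is locally singled out by polynomial identities among the values and exposure derivatives of the risk function.

For a scalar exposure we then prove a dichotomy. If the risk function satisfies algebraic differential equations that separate the parameter, then matched sets with a fixed number of cases and controls, polynomial in $1/\varepsilon$, give the rate $n^{-1/2+\varepsilon}$ locally around almost every parameter value. Otherwise, for almost every parameter value and every set size, identification fails on suitably short exposure ranges. The dichotomy extends to vector exposures for models of finite type, which include all models built from arithmetic operations, powers, exponentials, logarithms and the normal distribution function.

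When the incidences are unknown, the same results hold after the odds are multiplied by a free stratum-specific constant.

## 1 Introduction

Van der Laan (2008) showed that weighting cases and controls by known incidence probabilities turns procedures for prospective samples into procedures for case-control samples. For designs with very many matching categories, his closing discussion proposes to model the stratum-specific effect and pool the strata.

That proposal meets the problem of Neyman and Scott (1948). The nuisance parameters of a stratum cannot be estimated from its few members. Conditional logistic regression removes them, but only within the logistic model. This article determines in which analytic models they can be overcome, and at what rate.

### 1.1 Formulation of the estimation problem

**Risk model.** Let $\mathcal X\subset\mathbb R^d$, $\mathcal A\subset\mathbb R^m$ and $\mathcal B\subset\mathbb R^p$ be open and connected. A person with exposure $x$, in a stratum with parameter $\alpha$, is a case with probability

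$$P(Y=1\mid X=x)=u(x;\alpha,\beta).$$

The function $u:\mathcal X\times\mathcal A\times\mathcal B\to(0,1)$ is known, real analytic, and not constant in $x$. The target $\beta$ is common to all strata. An example is the link model $u=F(\alpha+\beta^\top x)$, but slopes and shape parameters may also vary between strata.

**Strata.** Exposures lie in a *window* $I\subset\mathcal X$, a compact box with nonempty interior. A stratum is a pair $(\alpha,g)$, where $g$ is its exposure density on $I$. The $n$ strata are drawn independently from an unknown law $H$.

For compact $A\subset\mathcal A$, let $\mathcal H(A,L)$ be the class of laws under which $1/L\le g\le L$ and $\alpha$ has a density that is supported in $A$ and bounded by $L$. We call $H$ *regular* if it belongs to some $\mathcal H(A,L)$. The dependence between $\alpha$ and $g$ is unrestricted, and $g$ need not be smooth.

**Case-control sampling with known incidence.** For each stratum we observe its incidence $q=\int ug$. We also observe the exposures of $k$ cases, drawn from $ug/q$, and of $J$ controls, drawn from $(1-u)g/(1-q)$. These draws are independent given the stratum. The numbers $k$ and $J$ stay fixed as $n\to\infty$.

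**The estimation problem.** Two values $\beta_0$ and $\beta$ are *indistinguishable* if there are regular $H_0,H_1$ such that $(\beta_0,H_0)$ and $(\beta,H_1)$ give the same law to the observed data. We call $\beta_0$ *locally identified* if it is distinguishable from every other value in some neighbourhood. We ask when this holds for some $(k,J)$, and how accurately $\beta$ can then be estimated.

### 1.2 Overview of article

Section 2 relates the design to prospective sampling within strata. Section 3 gives the identification criterion, Theorem 1, which holds on every window and in all dimensions.

Section 4 contains the dichotomy. Theorem 2 gives the nearly parametric rate, locally around almost every parameter value, for separating models of finite type. Theorem 3 is the converse on short windows. The main step is Proposition 2, which constructs estimating functions whose order of accuracy is an arbitrarily large multiple of the number of subjects they use.

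Section 5 treats unknown incidences, and Section 6 gives examples. Two lemmas are proved in the Appendix.

### Some relevant literature

Conditional likelihood for matched sets goes back to Andersen (1970) and Breslow et al. (1978). The closest results beyond the logistic model concern link models for binary panel data.

Chamberlain (2010) showed that with two periods, a time dummy and bounded covariates, only the logistic link guarantees identification. Davezies, D'Haultfœuille and Mugnier (2023), extending Johnson (2004), found that more periods allow links whose odds are finite sums of exponentials. They asked whether identification is possible for any other link. Theorem 1 settles the corresponding local question under our sampling model, for all analytic risk functions.

Manski (1987) and Zhu (2022) obtain identification by comparing the risks at two suitably chosen covariate values. Botosaru, Loh and Muris (2026) characterize and compute the identified set for a given data law and number of periods. Our criterion is a property of the risk function and covers all set sizes at once.

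Bonhomme (2012) seeks moment conditions that are exactly free of the nuisance parameter, and Dhaene and Weidner (2023) construct approximate ones. The bias of the latter, like the bounds of Chernozhukov et al. (2013), is reduced by increasing the number of periods. Our bias vanishes with $n$ at a fixed set size. We obtain this from nearly tied covariates, a device used by Honoré and Kyriazidou (2000) and Graham and Powell (2012).

Two further ideas are borrowed. Differential equations are used to study identifiability in deterministic systems, where whole trajectories are observed (Ljung and Glad, 1994; Ovchinnikov et al., 2022). The passage from polynomial growth to an almost invariant subspace in Proposition 2 is the Følner argument; see Elek (2003) for its version in algebras.

## 2 Passing between case-control sets and prospective sets

A *prospective set* of size $T$ consists of $T$ independent draws $(X_t,Y_t)$ from one stratum. For $\mathbf x=(x_1,\dots,x_T)$, let $\ell(\mathbf x;\alpha,\beta)\in\mathbb R^{2^T}$ have the components

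$$\ell_y(\mathbf x;\alpha,\beta)=\prod_{t=1}^T u(x_t;\alpha,\beta)^{y_t}\{1-u(x_t;\alpha,\beta)\}^{1-y_t}.$$

**Lemma 1.** *If $k,J\ge T$, a prospective set of size $T$ can be generated from the data on one stratum.*

**Proof.** Draw $Y_1,\dots,Y_T$ independently from the Bernoulli$(q)$ law. Let $X_t$ be the exposure of the $t$th case if $Y_t=1$, and of the $t$th control otherwise. □

Averaging a statistic over these draws applies van der Laan's case-control weighting to each of its arguments.

Negative results need a passage in the other direction. The difficulty is that the observed incidence carries information about $\alpha$. For a finite measure $\mu$ on pairs $(\alpha,g)$, with $1/2\le g\le3/2$ and $g$ not necessarily normalized, put

$$p_T(\mu,\beta)(\mathbf x)=\int \ell(\mathbf x;\alpha,\beta)\prod_{t=1}^T g(x_t)\,d\mu(\alpha,g),\qquad \mathbf x\in I^T.$$

**Lemma 2.** *Suppose that $u_0=u(\cdot\,;\alpha_0,\beta_0)$ is not constant. There is a closed ball $U\subset\mathcal A$ about $\alpha_0$, of radius at most $1$, with the following property for all $\beta$ near $\beta_0$. Let $\mu_0,\mu_1$ be nonzero measures as above, whose $\alpha$-marginals have bounded densities supported in $U$. If*

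$$p_{2(k+J)}(\mu_0,\beta_0)=p_{2(k+J)}(\mu_1,\beta),$$

*then $\beta_0$ and $\beta$ are indistinguishable.*

**Proof.** Choose $q$ strictly between the extreme values of $u_0$ on $I$. Put $I_+=\{x\in I:u_0>q\}$ and $I_-=I\setminus I_+$, and define

$$m_+=\int_{I_+}(u-q)g,\qquad m_-=\int_{I_-}(q-u)g,\qquad g^*=g\,(m_+1_{I_-}+m_-1_{I_+}).$$

For $U$ small and $\beta$ near $\beta_0$, both $m_+$ and $m_-$ are bounded away from zero. Also $\int(u-q)g^*=0$. Hence the stratum $(\alpha,g^*/\!\int g^*)$ has incidence exactly $q$.

Let $T=k+J$. Write the arguments of $p_{2T}$ as $(x_t,y_t)$ and $(x'_t,y'_t)$ for $t\le T$. Multiply the assumed identity by

$$\prod_{t=1}^T (y_t'-q)\big[1\{x_t\in I_-,\,x_t'\in I_+\}-1\{x_t\in I_+,\,x_t'\in I_-\}\big],$$

and integrate out the primed variables. This shows that $\int\ell\prod_{t\le T}g^*(x_t)\,d\mu$ is the same for $(\mu_0,\beta_0)$ and $(\mu_1,\beta)$.

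Let $H_i$ be the law of $(\alpha,g^*/\!\int g^*)$ under the probability measure proportional to $(\int g^*)^T d\mu_i$. These laws are regular and give the same density to a prospective set of size $T$. All their strata have incidence $q$. The case-control density is therefore the prospective density at $y=(1^k,0^J)$ divided by $q^k(1-q)^J$, and it too is the same. □

## 3 Polynomial relations determine what is identified

Derivatives written $\partial^\nu u$ are always taken in $x$.

**Definition 1.** Let $Q$ be a real polynomial in finitely many quantities $\partial^\nu u(x_i)$, where $x_i\in I$ and $|\nu|\ge0$. Write $Q[u](\alpha,\beta)$ for its value. We call $Q$ a *relation at $\beta$* if $Q[u](\alpha,\beta)=0$ for all $\alpha$. Put

$$\mathcal V(\beta_0)=\{\beta:\text{ every relation at }\beta_0\text{ is a relation at }\beta\}.$$

**Theorem 1.** *Fix a window $I$ and a value $\beta_0$ such that $u(\cdot\,;\alpha,\beta_0)$ is nonconstant for some $\alpha$.*

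*(a) For each compact box $B\subset\mathcal B$ there is a $T$ such that, when $k,J\ge T$, every $\beta\in B\setminus\mathcal V(\beta_0)$ is distinguishable from $\beta_0$.*

*(b) For every $k$ and $J$, all $\beta\in\mathcal V(\beta_0)$ sufficiently close to $\beta_0$ are indistinguishable from $\beta_0$.*

*In particular, $\beta_0$ is locally identified for some $(k,J)$ if and only if it is an isolated point of $\mathcal V(\beta_0)$.*

### 3.1 Relations can be checked from nearly tied exposures

**Lemma 3.** *Let $Q$ have degree at most $r$ and involve derivatives of order at most $r$ at no more than $r$ points. There is a $T_0=T_0(d,r)$ with the following property. For each $\delta\in(0,1)$ there are a set $E_\delta\subset I^{T_0}$ of volume $c\delta^{dT_0}$ and a statistic $\hat Q$ of a prospective set of size $T_0$, linear in the coefficients of $Q$, such that on $\{\mathbf X\in E_\delta\}$*

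$$|\hat Q|\le C\delta^{-r^2},\qquad E(\hat Q\mid \alpha,g,\mathbf X)=Q[u](\alpha,\beta)+O(\delta).$$

*The constants are uniform over the points, over bounded coefficients, and over compact sets of $(\alpha,\beta)$.*

**Proof.** Choose small closed cubes $C_1,\dots,C_M\subset I$ such that interpolation by polynomials of degree at most $r$ is uniquely solvable at any choice of one point from each cube. A *block* for the point $x_i$ consists of $M$ subjects, with exposures in the sets $x_i+\delta(C_j-x_i)\subset I$.

Interpolate the outcomes of a block. The $\nu$th derivative of the interpolant at $x_i$ is $O(\delta^{-|\nu|})$. By Taylor's theorem its conditional mean is $\partial^\nu u(x_i)+O(\delta)$.

Let $E_\delta$ require that designated subjects form $r$ disjoint blocks for each of $r$ points, repeating a point if necessary. Estimate each monomial of $Q$ by taking its factors from different blocks. These factors are conditionally independent. □

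**Proof of Theorem 1(a).** The ring of germs of real-analytic functions along a compact box is Noetherian (Frisch, 1967). Apply this to the ideal generated by the functions $Q[u](\alpha,\cdot)$, where $\alpha\in\mathcal A$ and $Q$ is a relation at $\beta_0$. It follows that finitely many relations suffice to define $\mathcal V(\beta_0)\cap B$. Let $Q$ be the sum of their squares.

For $H\in\mathcal H(A,L)$, Lemma 3 gives

$$\frac{E(1_{E_\delta}\hat Q)}{\operatorname{vol}(E_\delta)}=\int w_\delta(g)\,Q[u](\alpha,\beta)\,dH+O(\delta),\qquad L^{-T_0}\le w_\delta\le L^{T_0}. \tag{1}$$

At $\beta_0$ this tends to zero. At $\beta\in B\setminus\mathcal V(\beta_0)$, the analytic function $Q[u](\cdot,\beta)$ is positive almost everywhere, so (1) stays bounded away from zero as $\delta\to0$. By Lemma 1, the law of the data determines the left side of (1). □

### 3.2 Nothing else contributes to local identification

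The proof of (b) uses two lemmas, proved in the Appendix.

Let $\mathfrak M$ be a module of vector-valued analytic germs at $\mathbf x^*$, over the ring of scalar analytic germs. A germ lies *formally* in $\mathfrak M$ if, for every $N$, it agrees to order $N$ with an element of $\mathfrak M$.

**Lemma 4.** *Let $f(\mathbf x,\theta)$ be analytic near $(\mathbf x^*,\theta_0)$. Suppose that $f(\cdot,\theta)$ lies formally in $\mathfrak M$ for every $\theta$ in a set $\Theta\ni\theta_0$. Given any generating family of $\mathfrak M$, there are finitely many members $m_j$ and analytic functions $\kappa_j$ such that*

$$f(\mathbf x,\theta)=\sum_j\kappa_j(\mathbf x,\theta)\,m_j(\mathbf x)$$

*for all $(\mathbf x,\theta)$ near $(\mathbf x^*,\theta_0)$ with $\theta\in\Theta$.*

**Lemma 5.** *Let $w_1,\dots,w_M$ be smooth functions of $(x_1,\dots,x_T)$, symmetric in these arguments and supported in a fixed compact set. If their $C^{dT+1}$ norms are small enough, there is a function $\Gamma$ such that, for all $t\in[-1,1]^M$,*

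$$\Gamma(\mathbf x)\Big\{1+\sum_j t_jw_j(\mathbf x)\Big\}=\sum_{i\ge0} a_i(t)\,g_i(x_1)\cdots g_i(x_T).$$

*Here $1/2\le g_i\le3/2$, the $a_i$ are nonnegative and affine in $t$, $a_0=1$, and $\sum_i a_i(t)$ is bounded.*

Fix a set $\Theta\subset\mathcal B$ containing $\beta_0$. Call $\mathbf x^*\in\mathcal X^T$ *good for $\Theta$* if every germ $\ell(\cdot\,;\alpha,\beta)$, with $\alpha\in\mathcal A$ and $\beta\in\Theta$, lies formally in the module generated at $\mathbf x^*$ by $\{\ell(\cdot\,;\alpha',\beta_0):\alpha'\in\mathcal A\}$.

**Proposition 1.** *Let $T=2(k+J)$. Suppose that every point of $I^T$ is good for $\Theta$ and that some $u(\cdot\,;\alpha_0,\beta_0)$ is nonconstant. Then all $\beta\in\Theta$ close enough to $\beta_0$ are indistinguishable from $\beta_0$.*

**Proof.** Take $U$ from Lemma 2. For multi-indices $j$, put

$$f(\mathbf x,\beta)=\int_U\ell(\mathbf x;\alpha,\beta)\,d\alpha,\qquad m_j(\mathbf x)=\int_U(\alpha-\alpha_0)^j\,\ell(\mathbf x;\alpha,\beta_0)\,d\alpha .$$

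Fix $\mathbf x^*\in I^T$. Suppose a linear functional of finitely many Taylor coefficients at $\mathbf x^*$ annihilates all the $m_j$. By density of polynomials it annihilates $\ell(\cdot\,;\alpha,\beta_0)$ for $\alpha\in U$, and by analyticity it does so for all $\alpha$. Each $\ell(\cdot\,;\alpha,\beta_0)$ therefore lies formally in the module generated by the $m_j$. Since $\mathbf x^*$ is good, so does $f(\cdot,\beta)$ for $\beta\in\Theta$.

Apply Lemma 4, and subtract the resulting identity at $\beta_0$. Near $(\mathbf x^*,\beta_0)$ and for $\beta\in\Theta$, this gives

$$\int_U\ell(\mathbf x;\alpha,\beta)\,d\alpha=\int_U\ell(\mathbf x;\alpha,\beta_0)\Big\{1+\sum_j(\alpha-\alpha_0)^jw_j(\mathbf x,\beta)\Big\}d\alpha, \tag{2}$$

with finitely many analytic $w_j$ that vanish at $\beta=\beta_0$.

A finite smooth partition of unity yields (2) on all of $I^T$. The $w_j(\cdot,\beta)$ are now smooth, have a fixed compact support, and tend to zero with all their derivatives as $\beta\to\beta_0$. Permuting the subjects preserves (2), so we may average over permutations and take the $w_j$ symmetric.

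Multiply (2) by the function $\Gamma$ of Lemma 5. Use that lemma with $t=0$ on the left and with $t_j=(\alpha-\alpha_0)^j$ on the right. The two sides become $p_T(\mu_1,\beta)$ and $p_T(\mu_0,\beta_0)$ for measures to which Lemma 2 applies. □

**Proof of Theorem 1(b).** A linear functional of finitely many Taylor coefficients of $\ell$ at $\mathbf x^*\in I^T$ is a polynomial in the derivatives of $u$ at $x_1^*,\dots,x_T^*$. If it vanishes for all $\alpha$ at $\beta_0$, it is a relation there, so it vanishes for all $\alpha$ at each $\beta\in\mathcal V(\beta_0)$.

By finite-dimensional duality, each Taylor polynomial of $\ell(\cdot\,;\alpha,\beta)$ is then a linear combination of those of the $\ell(\cdot\,;\alpha',\beta_0)$. Thus every point of $I^T$ is good for $\mathcal V(\beta_0)$, and Proposition 1 applies. □

## 4 Differential equations give nearly parametric rates

Let $\mathbb K$ be the field of quotients of analytic functions on $\mathcal X\times\mathcal B$.

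**Definition 2.** An *equation* of the model is a polynomial $P$ in finitely many derivatives $\partial^\nu u(x)$, with coefficients analytic in $(x,\beta)\in\mathcal X\times\mathcal B$, such that $P[u](x,\alpha,\beta)\equiv0$. Let $\nabla P$ be the vector of polynomials obtained by differentiating only the coefficients in $\beta$.

The model is *separating* if there are equations $P_1,\dots,P_p$ and points $(x_l,\alpha_l)$ such that

$$\det\big(\nabla P_l[u](x_l,\alpha_l,\beta)\big)_{l=1}^p$$

is not identically zero in $\beta$.

The model has *finite type* if the derivatives $\partial^\nu u$ generate a field of finite transcendence degree over $\mathbb K$.

For $p=1$, separation asks for one equation whose derivative in $\beta$ is not again an equation. For $d=1$, separation implies finite type, because a nonzero ordinary differential equation makes all derivatives algebraic over finitely many of them.

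In any dimension, a model built from the coordinates by arithmetic operations, powers, $\exp$, $\log$ and $\Phi$ has finite type. Indeed, each operation adjoins finitely many functions to a field closed under differentiation.

**Theorem 2.** *Suppose that the model is separating and has finite type. There is a constant $C$ such that for every $\varepsilon\in(0,1/2)$ there is a $T\le C\varepsilon^{-C}$ with the following property.*

*Almost every $\beta_0$ has a neighbourhood $B$ such that, for every window and all $k,J\ge T$, some estimator satisfies*

$$\hat\beta_n-\beta=O_P(n^{-1/2+\varepsilon})$$

*uniformly over $\beta\in B$ and $H\in\mathcal H(A,L)$, for every $A$ and $L$.*

**Theorem 3.** *Suppose that the model is not separating. For almost every $(x_0,\beta_0)$ and every $(k,J)$, the value $\beta_0$ is not locally identified on any sufficiently small window containing $x_0$.*

For a scalar exposure, every analytic model falls under exactly one of these theorems. For vector exposures, every model of finite type does.

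### 4.1 Estimating functions of high order

Finite differences give some polynomial rate, but they do not give Theorem 2. Each further order of accuracy needs another nearly tied subject, which makes usable sets rarer. We need an order of accuracy much larger than both the number of subjects and the order of the signal.

For a subset $S$ of subjects, write $u_S=\prod_{t\in S}u(x+h\xi_t;\alpha,\beta)$, where $h\in\mathbb R$ and $\xi_t\in\mathbb R^d$.

**Proposition 2.** *Under the assumptions of Theorem 2 there is a constant $C_1$ such that, for every sufficiently large integer $K$, there are integers $T_1,s,N$ with*

$$T_1<2N/K,\qquad s<2N/K,\qquad N\le K^{C_1},$$

*for which the following holds. There are coefficients $c_{l,S}(x,\beta,h,\xi)$, for $l\le p$ and $S\subset\{1,\dots,T_1\}$, analytic in $(x,\beta)$ and polynomial in $(h,\xi)$, such that*

$$\sum_S c_{l,S}\,u_S=O(h^N),\qquad \sum_S(\nabla_\beta c_{l,S})\,u_S=h^sG_l+O(h^{s+1}), \tag{3}$$

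*uniformly on compact sets. Moreover $G_l=\vartheta\,\nabla P_l[u]$, where the scalar $\vartheta(x,\alpha,\beta,\xi)$ is a nonzero quotient of analytic functions.*

**Proof.** *Step 1: the spaces.* Treat $\xi_1,\xi_2,\dots$ as indeterminates. Adjoin them to $\mathbb K$ to obtain $\mathbb K'$, and to the field of quotients of analytic functions of $(x,\alpha,\beta)$ to obtain $\mathbb L'$. Identify $u_S$ with its Taylor series in $\mathbb L'[[h]]$.

Adjoin variables $\zeta_1,\dots,\zeta_p$ with all products $\zeta_i\zeta_j=0$, and put $\hat f=f+\zeta^\top\nabla_\beta f$. The map $f\mapsto\hat f$ is multiplicative.

Working modulo $h^N$, let $E(j,N)$ be the $\mathbb K'[h]$-span of $\{\hat u_S:S\subset\{1,\dots,j\}\}$. Let $E_0(j,N)$ be the corresponding span of the $u_S$. Denote their dimensions over $\mathbb K'$ by $D(j,N)$ and $D_0(j,N)$. Both are nondecreasing in each argument.

Setting $\zeta=0$ maps $E(j,N)$ onto $E_0(j,N)$. If $\sum_S c_Su_S\equiv0$ modulo $h^N$, then differentiation gives

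$$\sum_S c_S\nabla_\beta u_S\equiv-\sum_S(\nabla_\beta c_S)u_S \pmod{h^N}. \tag{4}$$

The kernel of the map therefore embeds in $E_0(j,N)^p$. Consequently $D\le(p+1)D_0$.

*Step 2: polynomial growth.* Choose a transcendence basis among the derivatives of $u$. Let $\mathbb F$ be the field generated over $\mathbb K$ by $u$, this basis, and the first derivatives of the basis. Differentiating minimal polynomials shows that $\mathbb F$ is closed under differentiation in $x$.

Adjoin to its generators the reciprocal of a common denominator of their derivatives. We obtain a finitely generated $\mathbb K$-algebra that contains $u$ and is closed under differentiation. Each differentiation raises the degree in its generators by at most a constant.

A product of at most $j$ derivatives, of total order less than $N$, thus has degree $O(j+N)$. It follows that for some integer $C_0$,

$$1\le D(M,M)\le M^{C_0}\qquad(M\ge2). \tag{5}$$

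*Step 3: an almost invariant space.* Put $i_0=2C_0+1$. There is an $M=K^i$, with $i_0\le i<2i_0$, such that

$$D(KM,KM)\le K^{2C_0}D(M,M).$$

Otherwise $D(K^{2i_0},K^{2i_0})>K^{2C_0i_0}$, contrary to (5).

Set $N=KM$. The increments of $D(\cdot,N)$ between $M$ and $2M$ sum to at most $D(N,N)$. Hence there is a $j\in[M,2M)$ with

$$\rho:=D(j+1,N)-D(j,N)\le \frac{K^{2C_0}D(M,M)}{M}\le\frac{D(M,M)}K. \tag{6}$$

Put $T_1=j$ and $E=E(j,N)$. For a ring element $a$, let $\operatorname{rk}(a)$ be the rank of the map that sends $e\in E$ to $ae$ modulo $E$. This rank is zero for $a\in\mathbb K'[h]$. Furthermore,

$$\operatorname{rk}(a+b)\le\operatorname{rk}(a)+\operatorname{rk}(b),\qquad \operatorname{rk}(ab)\le\operatorname{rk}(a)+\operatorname{rk}(b). \tag{7}$$

For the second inequality, note that the conditions $be\in E$ and $a(be)\in E$ define a subspace of codimension at most $\operatorname{rk}(b)+\operatorname{rk}(a)$.

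Since $E(j+1,N)=E+\hat u_{\{j+1\}}E$, we have $\operatorname{rk}(\hat u_{\{j+1\}})=\rho$. Expand

$$\hat u_{\{j+1\}}=\sum_{|\nu|<N}\frac{\xi_{j+1}^\nu}{\nu!}\,z_\nu,\qquad z_\nu=h^{|\nu|}\,\widehat{\partial^\nu u}.$$

Choose a basis of $E$ and extend it to a basis of $E+\sum_\nu z_\nu E$, using elements free of $\xi_{j+1}$. The map associated with $\hat u_{\{j+1\}}$ is then a matrix of rank $\rho$ that is polynomial in $\xi_{j+1}$. Its $\nu$th derivative at zero is the matrix associated with $z_\nu$.

Factor the matrix through dimension $\rho$ and apply Leibniz's rule. Its $\nu$th derivative has rank at most $2^{|\nu|}\rho$, and evaluation at zero cannot increase the rank. Thus

$$\operatorname{rk}(z_\nu)\le2^{|\nu|}\rho. \tag{8}$$

*Step 4: using the equations.* Differentiating $P_l[u]\equiv0$ in $\beta$ shows that substituting $\widehat{\partial^\nu u}$ for $\partial^\nu u$ in $P_l$ gives $-\zeta^\top\nabla P_l[u]$. For a fixed large $W$, each element

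$$a_l=-h^W\zeta^\top\nabla P_l[u]$$

is therefore a fixed polynomial in the $z_\nu$, with coefficients in $\mathbb K[h]$. By (7) and (8), the subspace

$$E^\circ=\{e\in E: a_le\in E\text{ for all }l\}$$

has codimension at most $C_2\rho$, where $C_2$ does not depend on $K$. If $K>(p+1)C_2$, then (6) and Step 1 give

$$C_2\rho<\frac{D(M,M)}{p+1}\le D_0(j,M).$$

So $E^\circ$ is not contained in the kernel of the surjection $E\to E_0(j,M)$. Some $e\in E^\circ$ thus has $\zeta$-free part $h^{s_0}\vartheta+O(h^{s_0+1})$, with $s_0<M$ and $\vartheta\ne0$.

Write $a_le=\sum_Sc_{l,S}\hat u_S$ modulo $h^N$, and put $s=W+s_0$. For $K\ge W$ we have $s<2M$. The $\zeta$-free part of this identity is the first assertion of (3). Its $\zeta$-part, combined with (4), is the second.

Finally, multiply all coefficients by a common denominator, absorbing it into $\vartheta$. Give any $\xi_t$ with $t>T_1$ real values that keep $\vartheta$ nonzero. Taylor's theorem turns the formal identities into uniform bounds, and $N\le K^{2i_0}$. □

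### 4.2 The estimator and the proof of Theorem 2

By Lemma 1 we may work with prospective sets. We use two elementary facts.

**(F1)** Suppose a random function of $b$ on a box and its derivatives up to order $p$ are bounded by $c$. By Sobolev's inequality, the average of $n$ independent copies is uniformly within $O_P(cn^{-1/2})$ of its mean.

**(F2)** Suppose $f(\alpha,\theta)\ge0$ is continuous, $\theta$ ranges over a compact set, and each $f(\cdot,\theta)$ is positive almost everywhere. Then $\int f\,dH$ is bounded away from zero over $\theta$ and $H\in\mathcal H(A,L)$. This follows from weak-* compactness of the densities on $A$ that are bounded by $L$.

**Choice of $B$.** Let $P_l^b[u](x,\alpha,\beta)$ denote the value of $P_l$ with its coefficients taken at $b$ and the derivatives of $u$ taken at $\beta$. Integration along the segment from $\beta$ to $b$ gives

$$P_l^b[u]=(b-\beta)^\top\tilde P_l(x,\alpha,\beta,b),$$

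where $\tilde P_l$ is analytic and equals $\nabla P_l[u]$ when $b=\beta$.

By separation and Proposition 2, almost every $\beta_0$ lies in the interior of a compact box $B$ with two properties. For all $\beta,b\in B$, the vectors $\tilde P_l$ span $\mathbb R^p$ as $(l,x,\alpha)$ varies. For all $\beta\in B$, the vectors $G_l$ span $\mathbb R^p$ as $(l,x,\alpha,\xi)$ varies.

By analyticity, for every unit vector $v$ both $\sum_l(v^\top\tilde P_l)^2$ and $\sum_l(v^\top G_l)^2$ are then positive almost everywhere in their remaining arguments.

**Initial estimator.** Use the exposure $X_0$ of one subject as the base point. Apply Lemma 3 there to $Q_b=\sum_l(P_l^b)^2$. Let $\tilde\beta$ minimize, over $b\in B$, the sample average of $1_{E_\delta}\hat Q_b/\operatorname{vol}(E_\delta)$.

By (1) and (F2), the mean of this criterion is $O(\delta)$ at $b=\beta$, and is at least $c|b-\beta|^2-O(\delta)$ elsewhere. By (F1),

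$$|\tilde\beta-\beta|^2=O_P\big(\delta+n^{-1/2}\delta^{-dT_0-r^2}\big).$$

Balancing the two terms gives $\tilde\beta-\beta=O_P(n^{-\gamma})$. Here $\gamma>0$ and $T_0$ depend only on the equations $P_l$, and not on $K$.

**Final estimator.** Now put $\delta=n^{-1/(2N)}$. Use $X_0$ and two blocks $(X_t,Y_t)$ and $(X_t',Y_t')$, $t\le T_1$. Write $\xi_t=(X_t-X_0)/\delta$ and $\xi'_t=(X'_t-X_0)/\delta$.

Fix a box $I_0$ in the interior of $I$. Let $\mathcal E$ be the event that $X_0\in I_0$ and that, for all $t$, $\xi_t\in[0,1]^d$ and $|\xi'_t-\xi_t|_\infty\le\delta$. Its volume $v_\delta$ is a constant times $\delta^{3dT_1}$. Define

$$R_l(b)=\sum_Sc_{l,S}(X_0,b,\delta,\xi)\prod_{t\in S}Y_t,$$

and define $R_l'(b)$ in the same way from the second block. The estimating function is

$$\Psi(b)=v_\delta^{-1}\,1_{\mathcal E}\sum_lR_l(b)\,\nabla_bR_l'(b).$$

Let $\hat\beta_n$ minimize the norm of its sample average over $\{b\in B:|b-\tilde\beta|\le\delta^{2s+1}\}$.

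Given the stratum and the exposures, the two blocks are independent. By (3), at $b=\beta$ the conditional mean of $R_l$ is $O(\delta^N)$. The conditional means of $\nabla R_l$ and $\nabla R_l'$ are both $\delta^sG_l(X_0,\alpha,\beta,\xi)+O(\delta^{s+1})$.

Put $\psi(b)=E\Psi(b)$, and take $K\ge4$, so that $N>2s$. Then

$$\psi(\beta)=O(\delta^N),\qquad \nabla\psi(\beta)=\delta^{2s}\{\Sigma_\delta+O(\delta)\},$$

where the symmetric matrix $\Sigma_\delta$ satisfies

$$\Sigma_\delta\succeq \frac{L^{-(2T_1+1)}}{\operatorname{vol}(I_0)}\int\!\!\int_{I_0}\!\int_{[0,1]^{dT_1}}\sum_lG_lG_l^\top\,d\xi\,dx\,dH .$$

By (F2), the right side is uniformly positive definite. The second derivatives of $\psi$ are bounded. Hence, for large $n$,

$$|\psi(b)-\psi(\beta)|\ge c\,\delta^{2s}|b-\beta|\qquad\text{whenever }b\in B,\ |b-\beta|\le2\delta^{2s+1}. \tag{9}$$

We have $\delta^{2s+1}\ge n^{-2/K}$. If $K>2/\gamma$, the true value lies in the set over which we minimize, with probability tending to one. On that event, (9), (F1) and the definition of $\hat\beta_n$ give

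$$|\hat\beta_n-\beta|=O_P\big(\delta^{-2s}\{\delta^N+n^{-1/2}\delta^{-3dT_1}\}\big)=O_P\big(n^{-1/2+(2+3d)/K}\big).$$

All bounds are uniform over $B\times\mathcal H(A,L)$. Take the smallest admissible $K\ge(2+3d)/\varepsilon$, and $T=1+\max(T_0,2T_1)$. Proposition 2 bounds $T$ by a polynomial in $1/\varepsilon$. □

### 4.3 Proof of Theorem 3

Since the model is not separating, the vectors $\nabla P[u](x,\alpha,\cdot)$, over all equations $P$ and points $(x,\alpha)$, have rank less than $p$ over the field of quotients of analytic functions on $\mathcal B$. There is thus a nonzero analytic vector field $V(\beta)$ orthogonal to all of them. The operation $P\mapsto V^\top\nabla P$ maps equations to equations.

*Step 1: relations at a generic point come from equations.* Fix finitely many monomials $M_i$ in the derivatives of $u$. Let $r$ be the largest dimension, over $(x,\beta)$, of the span of the functions $M_i[u](x,\cdot,\beta)$. After reordering, there are $\alpha_1,\dots,\alpha_r$ with

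$$\Delta(x,\beta)=\det\big(M_i[u](x,\alpha_j,\beta)\big)_{i,j\le r}\not\equiv0.$$

For each remaining monomial $M$, expanding the vanishing bordered determinant gives an equation $\Delta M-\sum_{i\le r}c_iM_i$. Wherever $\Delta(x_0,\beta_0)\neq0$, these equations specialize to a basis of the relations at $\beta_0$ among the chosen monomials at $x_0$.

There are countably many finite sets of monomials. So for almost every $(x_0,\beta_0)$, every relation at $\beta_0$ that involves only the point $x_0$ is the specialization of an equation. We may also assume that $V(\beta_0)\ne0$ and that some $u(\cdot\,;\alpha_0,\beta_0)$ is nonconstant.

*Step 2: these relations persist along a curve.* Let $\Theta=\{\beta(\tau):|\tau|<\tau_0\}$ be an integral curve of $V$ with $\beta(0)=\beta_0$. For an equation $P$, consider the analytic function

$$\tau'\mapsto P^{\beta(\tau')}[u](x_0,\alpha,\beta(\tau)).$$

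All its derivatives vanish at $\tau'=\tau$, because $V^\top\nabla$ preserves equations. It therefore vanishes at $\tau'=0$.

Every relation at $\beta_0$ involving only $x_0$ is thus a relation throughout $\Theta$. As in the proof of Theorem 1(b), the point $\mathbf x^*=(x_0,\dots,x_0)\in\mathcal X^{2(k+J)}$ is good for $\Theta$.

*Step 3: nearby points are good.* Apply Lemma 4 with $\theta=(\alpha,\tau)$. On a product neighbourhood of $(\mathbf x^*,\alpha_0,0)$,

$$\ell(\mathbf x;\alpha,\beta(\tau))=\sum_j\kappa_j(\mathbf x,\alpha,\tau)\,\ell(\mathbf x;\alpha_j,\beta_0).$$

At each point near $\mathbf x^*$, the required membership therefore holds for $(\alpha,\tau)$ in an open set. Membership to a given order is a finite system of analytic equations in $(\alpha,\tau)$, so it holds for all $(\alpha,\tau)$.

A neighbourhood of $\mathbf x^*$ thus consists of good points. Proposition 1 applies to every sufficiently small window containing $x_0$. □

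## 5 Designs with unknown incidence

Define an enlarged model, with stratum parameter $(\alpha,\kappa)\in\mathcal A\times(0,\infty)$, by

$$\tilde u=\frac{\kappa u}{1-u+\kappa u}.$$

Its odds are $\kappa$ times the odds $o=u/(1-u)$. The next result rests on the classical invariance of case and control distributions under this change (Prentice and Pyke, 1979).

**Theorem 4.** *If the incidences are not observed, Theorems 1–3 remain true with relations, equations and finite type all referring to $\tilde u$.*

**Proof.** Give each stratum an independent artificial incidence $\tilde q$, uniform on $[1/3,2/3]$. Put

$$\kappa=\frac{\tilde q(1-q)}{(1-\tilde q)q},\qquad \tilde g=\tilde q\,\frac{ug}{q}+(1-\tilde q)\frac{(1-u)g}{1-q}.$$

In the enlarged model, the stratum $(\alpha,\kappa,\tilde g)$ has incidence $\tilde q$ and the original case and control densities. For $\beta$ in a compact set, this construction maps $\mathcal H(A,L)$ into a single class of the same form. The positive results follow.

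Conversely, given a stratum $(\alpha,\kappa,\tilde g)$ of the enlarged model, take $g\propto\tilde g/(1-u+\kappa u)$. The stratum $(\alpha,g)$ has the same case and control densities, and regularity is preserved. Discarding the incidences transfers the negative results. □

After clearing denominators, a relation for $\tilde u$ is a polynomial identity satisfied by $\kappa o$ for all $\kappa$. Equivalently, each of its homogeneous parts is an identity for $o$. This locates the value of the incidences for identification. With them, every polynomial relation of the odds can be used. Without them, only the homogeneous relations can.

## 6 Examples

In each example the domains are chosen so that $0<u<1$.

**Link models.** Let $u=F(\alpha+\beta x)$, with $d=1$ and $\beta>0$. This model is separating exactly when $F$ satisfies a polynomial differential equation with constant coefficients that some rescaling $F(c\,\cdot)$, $c>0$, does not satisfy.

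To see this, let $P$ be such an equation. Then $P(F,cF',c^2F'',\dots)$ is a nonzero polynomial in $c$ that vanishes at $c=1$. After applying $c\,d/dc$ repeatedly, we may assume that the zero is simple. Then $P(u,u'/\beta,u''/\beta^2,\dots)$ separates. Conversely, if every equation of $F$ survives rescaling, every equation of the model satisfies $P^b[u]\equiv0$ for all $b$. Hence $\nabla P[u]\equiv0$.

**Probit and complementary log-log models.** Let $u=\Phi(\alpha+\beta^\top x)$, with subscripts denoting derivatives in $x_l$. Then

$$u_lu_{lll}-u_{ll}^2+\beta_l^2u_l^2=0,\qquad l=1,\dots,p.$$

For $S=1-u=\exp(-e^{\alpha+\beta^\top x})$, we have $SS_{ll}-S_l^2-\beta_lSS_l=0$. Both models are separating and have finite type, so Theorem 2 applies. The same equations hold when further continuous covariates with stratum-specific slopes are added to the index.

**Dose-response curves.** Let $u=\alpha_1+\alpha_2x^\beta/(\alpha_3+x^\beta)$ for $x>0$. Each stratum has its own background risk, maximal effect and potency. Invariance of the Schwarzian derivative gives the separating equation

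$$x^2(2u'u'''-3u''^2)-(1-\beta^2)u'^2=0.$$

**Power links.** Let $u=(\alpha+\beta x)^\lambda$, with $\beta>0$ and $\lambda>0$ known. If $\lambda=a/b$ is rational, the equation $u^b(u')^a-(\lambda\beta)^au^a=0$ separates.

Suppose instead that $\lambda$ is irrational. Put $t=\alpha/\beta$. A polynomial in the derivatives at distinct points $x_i$ has the form

$$\sum_\nu R_\nu(t)\,\beta^{\lambda|\nu|}\prod_i(t+x_i)^{\lambda\nu_i},$$

with rational functions $R_\nu$ that do not involve $\beta$. Continuation around the points $-x_i$ multiplies these products by distinct characters, so they are linearly independent over the rational functions.

The polynomial is therefore a relation exactly when all $R_\nu$ vanish, whatever the value of $\beta$. Hence $\mathcal V(\beta_0)=\mathcal B$. By Theorem 1, no value is locally identified, on any window and for any set size, although the incidences are known and a single stratum's risk curve determines $\beta$.

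**The role of the incidences.** The linear odds model $o=\alpha+\beta x$, $\beta>0$, is separating, through $u'-\beta(1-u)^2=0$. The identities satisfied by all $\kappa(\alpha+\beta x)$ do not depend on $\beta$, so identification is lost without the incidences.

In the risk difference model $u=\alpha+\beta x$, the odds satisfy the homogeneous equation

$$4\beta o'^3-2o'^2o''+o\,o''^2=0.$$

The nearly parametric rate is therefore available even when the incidences are unknown.

## 7 Summary and discussion

For analytic risk models with regular strata, local identification from bounded matched sets is decided by polynomial relations. For a scalar exposure, or a model of finite type, there is no intermediate case on short windows. At almost every parameter value, either identification fails for each set size, or a fixed set size gives any prescribed exponent below $1/2$.

The restriction to short windows in Theorem 3 cannot be removed. Take $u=f(\alpha+x)+\beta x$, where $f$ is analytic, has period one, and satisfies no algebraic differential equation. A multiple of $\Gamma(2+\sin2\pi z)$ qualifies, by Hölder's theorem on the gamma function. This model has no nonzero equation. On a window of length at least one, however, the relation $u(x+1)-u(x)=\beta_0$ identifies $\beta_0$, as Theorem 1 shows.

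Our negative results cover the usual design with one case per matched set. The positive results need several cases per stratum, as in frequency matching. They also treat the risk model as fixed, so they are not uniform as the incidence tends to zero.

Theorem 2 establishes what rate is attainable. Its set sizes and constants are not intended for direct use. We have not determined the smallest sufficient set size, or the criterion for sets with a single case.

## Appendix: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $\mathcal O$ be the Noetherian local ring of analytic germs at $(\mathbf x^*,\theta_0)$, with maximal ideal $\mathfrak m$. Let $f$ have $M$ components. Let $\mathfrak N\subset\mathcal O^M$ be generated by $\mathfrak M$ and by the germs that vanish at all nearby points with $\theta\in\Theta$.

Fix $N$. The Taylor polynomials of degree less than $N$ of elements of $\mathfrak M$ form a subspace of a finite-dimensional space. Extend a basis of this subspace to a basis of the whole space.

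The coordinates of the Taylor polynomial of $f(\cdot,\theta)$ are analytic in $\theta$. Those belonging to the added basis vectors vanish on $\Theta$. Hence $f\in\mathfrak N+\mathfrak m^N\mathcal O^M$.

Krull's intersection theorem states that $\bigcap_N\mathfrak m^NQ=0$ for every finitely generated module $Q$ over a Noetherian local ring. With $Q=\mathcal O^M/\mathfrak N$, it gives $f\in\mathfrak N$, which is the assertion. □

**Proof of Lemma 5.** Embed the supports in a large torus. Let $(\phi_i)$ be the real trigonometric basis in one argument $x$, consisting of products of sines and cosines, so that $|\phi_i|\le1$. For $\nu=(\nu_1,\dots,\nu_T)$, write $\phi_\nu(\mathbf x)=\prod_i\phi_{\nu_i}(x_i)$.

The functions $f=\sum_\nu f_\nu\phi_\nu$ with $\|f\|=\sum_\nu|f_\nu|<\infty$ form a Banach algebra. Its norm is bounded by a constant times the $C^{dT+1}$ norm.

Put $\eta=1/(2T)$. For $\sigma\in\{-1,1\}^T$, define

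$$g_{\nu\sigma}=1+\eta\sum_{i=1}^T\sigma_i\phi_{\nu_i},\qquad g_{\nu\sigma}^{\otimes T}(\mathbf x)=\prod_{i=1}^Tg_{\nu\sigma}(x_i).$$

Then $1/2\le g_{\nu\sigma}\le3/2$ and $\|g_{\nu\sigma}^{\otimes T}\|\le(3/2)^T$.

Let $E_\sigma$ denote the average over signs, and let $\operatorname{sym}$ denote the average over permutations of the arguments. In the expansion of $g_{\nu\sigma}^{\otimes T}$, only terms containing each sign exactly once correlate with $\sigma_1\cdots\sigma_T$. Therefore

$$E_\sigma\big[\sigma_1\cdots\sigma_T\,g_{\nu\sigma}^{\otimes T}\big]=T!\,\eta^T\operatorname{sym}\phi_\nu . \tag{10}$$

For a nonnegative summable sequence $\tau$, put

$$\Gamma_\tau=1+\sum_\nu\tau_\nu\,E_\sigma g_{\nu\sigma}^{\otimes T}.$$

The map $\tau\mapsto\big(\eta^{-T}\sum_j|(w_j\Gamma_\tau)_\nu|\big)_\nu$ preserves the nonnegative cone of $\ell^1$. Its Lipschitz constant is at most $(3T)^T\sum_j\|w_j\|$. For small $w_j$ it is a contraction. Let $\tau$ be its fixed point, and take $\Gamma=\Gamma_\tau$.

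Each $w_j\Gamma$ is symmetric, so (10) yields

$$\Gamma\Big(1+\sum_jt_jw_j\Big)=1+\sum_\nu E_\sigma\Big[\Big\{\tau_\nu+\frac{\sigma_1\cdots\sigma_T}{T!\,\eta^T}\sum_jt_j(w_j\Gamma)_\nu\Big\}\,g_{\nu\sigma}^{\otimes T}\Big].$$

By the fixed point equation, each coefficient in braces lies in $[0,2\tau_\nu]$. The leading term corresponds to $g_0=1$. □
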